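\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\vol}{vol}

\title{A Short Proof of Exponentially Decaying Regret\\ for Bayesian Optimistic Optimisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian optimistic optimisation (BOO) maximises a noiseless black-box function by growing a partition tree under the guidance of a Gaussian process. Tran-The, Gupta, Rana and Venkatesh (2021) stated that its simple regret after $N$ evaluations is $N^{-\Omega(\sqrt N)}$ for a Mat\'ern prior of smoothness $\nu>4+D/2$ in dimension $D$. We give a short proof of their theorem, for the same algorithm and parameters. One comparison of volumes replaces their use of scattered data approximation, which relies on a false variance inequality. The proof needs only $\nu>2$ and allows the maximiser to lie on the boundary. We also show that a constant in the exponent is necessary: the abbreviation $\mathcal O(N^{-\sqrt N})$ used for their bound cannot be read literally.
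\end{abstract}

\section{Introduction}
Let $f$ be an unknown function on $\X=[0,1]^D$ whose values can be observed exactly, one point at a time. An algorithm that has chosen the points $x_1,\dots,x_p$ is judged by its \emph{simple regret}
\[
r_p=\max_{x\in\X}f(x)-\max_{1\le t\le p}f(x_t).
\]

Bayesian optimisation (BO) chooses these points with a Gaussian process (GP) model of $f$ \citep{Srinivas12}. Optimistic optimisation chooses them by refining a tree of cells, and the SOO algorithm of \citet{Munos11} has regret $e^{-\Omega(\sqrt N)}$ after $N$ evaluations when the maximum is quadratic. The BOO algorithm of \citet{TranThe21} combines the two approaches. It splits a cell into about $\sqrt N/2$ children at the cost of one evaluation, and lets the GP choose among them.

The main result of \citet{TranThe21} is their Theorem~2, recalled in \eqref{eq:source} below, together with its Corollary~1. Their Remark~1 writes out the bound of that corollary as
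\begin{equation}\label{eq:rate}
r_N=\mathcal O\Big(N^{-\frac{\sqrt N}{CD}+\frac{2}{CD}-\frac2D}\Big)
\end{equation}
for a constant $C$, and they abbreviate this to $\mathcal O(N^{-\sqrt N})$. Their argument is the only earlier one that we know of. It derives a pointwise variance bound from Sobolev interpolation estimates, localises the expandable nodes, and bounds their number at each depth. It then inducts over the depths and converts depth into regret by a further chain of confidence inequalities. The first step uses an inequality that is false (Section~\ref{sec:false} of the Supplementary Material). This leads us to ask: \emph{can the regret bound be proved without any high-order estimate of the variance at individual points?}

We show that it can, because it is enough to count the points at which the variance is large. Our contributions are the following.
\begin{itemize}
\item We prove their Theorem~2 and the rate \eqref{eq:rate} with four short lemmas and one counting inequality. The tools are a Gaussian tail bound, Taylor's formula and Hadamard's inequality.
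\item The same proof weakens $\nu>4+D/2$ to $\nu>2$, and covers every branch factor $m=a^D$ and every position of the maximiser.
\item We show that $N^{\sqrt N}r_N\to\infty$ almost surely. So the result holds in the form \eqref{eq:rate}, and the literal reading of its abbreviation is false.
\end{itemize}

\section{Related Works}
Exponential regret for noiseless GP optimisation goes back to \citet{Freitas12}, who exploited the quadratic behaviour of a sample path at its maximum. BaMSOO \citep{Wang14} and IMGPO \citep{Kawaguchi15} are the tree-based predecessors of BOO. As in \citet{TranThe21}, we take from \citet{Munos11} the idea of charging each pass through the tree to a node that competes with the optimal one. The union bound for confidence intervals comes from \citet{Srinivas12}.

Posterior variances along arbitrary sequences have been bounded by packing \citep[Lemma~7]{Bull11} and by log-determinants \citep{Srinivas12,Iwazaki25a}. Our volume comparison is a variant of the determinant inequality of \citet[Lemma~2.1]{DeVore13}, whose method was applied to kernel interpolation by \citet{Santin17}. Treating points near to and far from the maximiser separately follows \citet{Scarlett18} and \citet{Iwazaki25b}, who study noisy observations. \citet{Liu27} counts noiseless queries by local polynomial approximation, including an approximation anchored at the maximiser. These works do not treat BOO. The step specific to our proof is to divide each feature vector by the squared distance to the maximiser, so that one volume accounts for all depths of the tree.

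\section{Preliminaries}
\paragraph{Bayesian Optimisation}
We model $f$ as a centred GP whose covariance is a known Mat\'ern kernel with smoothness $\nu>2$ and length scale $\lambda$. In spectral form \citep[Section~4.2]{Rasmussen06},
\[
k(x,y)=\int_{\R^D}e^{\ii\omega\cdot(x-y)}\,\Lambda(d\omega),\qquad
\Lambda(d\omega)\propto(\lambda^{-2}+\|\omega\|^2)^{-\nu-D/2}\,d\omega .
\]
Regard $L^2(\Lambda;\mathbb C)$ as a real Hilbert space, and let $\phi(x)$ be its element $\omega\mapsto e^{\ii\omega\cdot x}$. Then $\langle\phi(x),\phi(y)\rangle=k(x,y)$. Gaussian conditioning is orthogonal projection, so the posterior standard deviation after exact observations on a finite set $Y$ is
\[
\sigma(x\mid Y)=\dist\big(\phi(x),\spn\phi(Y)\big).
\]
In particular, it can only increase when points are removed from $Y$.

Fix $\alpha\in(0,1]$ with $2+\alpha<\nu$, so that $B^2=\int(1+\|\omega\|)^{4+2\alpha}\,d\Lambda$ is finite. For $z\in\X$, let $V_z$ be the span of the functions $(\ii\omega)^\gamma e^{\ii\omega\cdot z}$ over multi-indices $|\gamma|\le2$. Its dimension is at most $d=\binom{D+2}{2}$. For real $s$ we have $|e^{\ii s}-1|\le|s|$ and $|e^{\ii s}-1-\ii s+s^2/2|\le\min\{s^2,|s|^3\}\le|s|^{2+\alpha}$. Taking $s=\omega\cdot(y-z)$ gives
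\begin{equation}\label{eq:taylor}
\|\phi(y)\|\le B,\qquad
\|\phi(y)-\phi(z)\|\le B\|y-z\|,\qquad
\dist(\phi(y),V_z)\le B\|y-z\|^{2+\alpha}.
\end{equation}

\paragraph{Hierarchical Partition}
Fix an integer $a\ge2$ and put $m=a^D$. The root of the tree is $\X$. Expanding a node cuts every side of its cell into $a$ equal parts and creates $m$ children. This is the procedure $P(m;a,D)$ assumed in the theorem of \citet{TranThe21}. The cells of depth $h$ are cubes of side $a^{-h}$, and their centres form a grid of spacing $a^{-h}$.

Given a maximiser $x^*$, fix a nested chain of cells containing it, one at each depth. We call these nodes \emph{optimal} and write $c_h^*$ for the centre at depth $h$. At any time exactly one optimal node is a leaf, and all shallower optimal nodes have been expanded.

\section{The BOO Algorithm}
\subsection{Motivation}
A point at distance $s$ from $x^*$ loses at least a constant times $s^2$. Unless its cell is a near neighbour of the optimal cell, it can compete with the optimal leaf only if its confidence interval has width of order $s^2$ or more. By \eqref{eq:taylor}, all of that uncertainty except a part of order $s^{2+\alpha}$ lies in the fixed space $V_{x^*}$. Exact observations quickly exhaust the uncertainty in a space of bounded dimension, so there are few such competitors.

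\subsection{BOO algorithm}
Algorithm~\ref{alg:boo} is BOO with the parameters of \citet[Theorem~2]{TranThe21}. Let $\mu_t$ and $\sigma_t$ be the posterior mean and standard deviation just before the $t$-th evaluation. They may include finitely many initial observations at points chosen independently of $f$. For $\eta\in(0,1)$, put
\[
\mathcal U_t(x)=\mu_t(x)+\beta_t^{1/2}\sigma_t(x),\qquad \beta_t=2\log\frac{\pi^2t^3}{3\eta}.
\]
We call one pass of the outer loop a \emph{sweep}, and write $h_t$ for the depth of the node evaluated at time $t$. No node is evaluated twice.\footnote{Ties are broken by a fixed rule. The proof is the same whether the limit of the inner loop is read once per sweep or refreshed, and whether $\sqrt t$ is rounded up or down. For $m=2$ it should be rounded up, since otherwise no admissible leaf remains at $t=8$.}

\begin{algorithm}[ht]
\caption{BOO \citep{TranThe21}}\label{alg:boo}
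\begin{algorithmic}[1]
\STATE Start with the root as the only node, and set $t=1$
\LOOP
  \STATE $v_{\max}\gets-\infty$
  \FOR{$h=0$ to $\min\{\text{depth of the tree},\sqrt t\}$, skipping depths with no leaf}
    \STATE Choose a leaf of depth $h$ whose centre $c$ maximises $\mathcal U_t$
    \IF{$\mathcal U_t(c)\ge v_{\max}$}
      \STATE Expand this leaf, set $x_t=c$ and observe $f(x_t)$; stop if $t=N$
      \STATE $v_{\max}\gets\max\{v_{\max},f(x_t)\}$ and $t\gets t+1$
    \ENDIF
  \ENDFOR
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}
\subsection{Assumptions}
\begin{assumption}\label{as:gp}
The function $f$ is drawn from $\mathrm{GP}(0,k)$, where $k$ is a Mat\'ern kernel with $\nu>2$.
\end{assumption}

\begin{property}\label{prop:reg}
There is a constant $L\ge1$, depending only on $\eta$, $D$ and $k$, such that with probability at least $1-\eta/2$ the function $f$ is $C^2$, has a unique maximiser $x^*$, and satisfies
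\begin{equation}\label{eq:reg}
\|\nabla f(x)\|\le L,\qquad \|\nabla^2f(x)\|\le L,\qquad f(x^*)-f(x)\ge\frac{\|x-x^*\|^2}{L}\qquad(x\in\X).
\end{equation}
\end{property}

This is the usual starting point in the Bayesian setting \citep{Freitas12,Iwazaki25b}. The last inequality corresponds to parts 2 and 3 of Property~1 in \citet{TranThe21}, which they take as known. For completeness we prove Property~\ref{prop:reg} in Section~\ref{sec:reg} of the Supplementary Material. Part~1 of their property is the upper bound
\begin{equation}\label{eq:L1}
f(x^*)-f(x)\le L_1\|x-x^*\|^2\qquad(x\in\X).
\end{equation}
It holds for an interior maximiser but fails for a boundary maximiser with nonzero gradient. We use it only to express our conclusion in their notation.

\subsection{Convergence Analysis}
Section~\ref{sec:witness} shows that every sweep evaluates a competitor of the optimal leaf, which we call a witness. Section~\ref{sec:count} gives the tool for counting witnesses. Section~\ref{sec:regret} compares this count with the number of sweeps.

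\subsubsection{The witness of a sweep}\label{sec:witness}
\begin{definition}
Evaluation $t$ is a \emph{witness for depth $h$} if $h_t\le h$ and
\[
f(c_h^*)-f(x_t)\le2\beta_t^{1/2}\sigma_t(x_t).
\]
\end{definition}

\begin{lemma}\label{lem:conf}
With probability at least $1-\eta/2$, we have $|f(c)-\mu_t(c)|\le\beta_t^{1/2}\sigma_t(c)$ for all $m<t\le N$ and all centres $c$ of leaves present just before evaluation $t$.
\end{lemma}
\begin{proof}
There are at most $tm$ such leaves, and they are determined by the past observations. Given the past, $f(c)$ is normal with mean $\mu_t(c)$ and variance $\sigma_t^2(c)$, so each inequality fails with probability at most $e^{-\beta_t/2}$. The total failure probability is at most $\sum_{t>m}3\eta m/(\pi^2t^2)\le3\eta/\pi^2<\eta/2$.
\end{proof}

\begin{lemma}\label{lem:witness}
On the event of Lemma~\ref{lem:conf}, consider a completed sweep that starts at a time $t_0>m$, when the optimal leaf has depth $h\le\sqrt{t_0}$. This sweep contains a witness for depth $h$.
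\end{lemma}
\begin{proof}
The sweep reaches depth $h$, say at time $t$, and the optimal node of that depth is then still a leaf. The chosen centre $c$ therefore satisfies $\mathcal U_t(c)\ge\mathcal U_t(c_h^*)\ge f(c_h^*)$. If $c$ is evaluated, this evaluation is a witness, since $\mathcal U_t(c)\le f(c)+2\beta_t^{1/2}\sigma_t(c)$. Otherwise $v_{\max}>f(c_h^*)$. Then the evaluation that set $v_{\max}$, made at a smaller depth in the same sweep, is a witness.
\end{proof}

The next lemma bounds the left side of the witness inequality from below. Its proof is arranged so that a boundary maximiser needs no separate case.

\begin{lemma}\label{lem:gap}
Assume \eqref{eq:reg} and put $K=2L^2\sqrt D$. If $c$ is a centre of depth at most $h$ and $\|c-x^*\|>Ka^{-h}$, then
\[
f(c_h^*)-f(c)\ge\frac{\|c-x^*\|^2}{3L}.
\]
\end{lemma}
\begin{proof}
Put $w=c_h^*-x^*$, $u=c-c_h^*$ and $s=\|c-x^*\|$. Each coordinate of $w$ has absolute value at most $a^{-h}/2$. Hence $L^2\|w\|\le s/4$ and $\|u\|\ge3s/4$. Also $x^*+u=c-w$ lies in $\X$, because $c$ is at distance at least $a^{-h}/2$ from every face of $\X$. The increments of $f$ along the parallel segments $[c_h^*,c]$ and $[x^*,x^*+u]$ differ by at most $L\|u\|\|w\|$. Therefore
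\[
f(c_h^*)-f(c)\ge f(x^*)-f(x^*+u)-L\|u\|\|w\|\ge\frac{\|u\|}{L}\big(\|u\|-L^2\|w\|\big)\ge\frac{3s^2}{8L}.\qedhere
\]
\end{proof}

\subsubsection{An upper bound on the number of uncertain points}\label{sec:count}
The following lemma is deterministic and does not involve the algorithm.

\begin{lemma}\label{lem:count}
Let $p$ be sufficiently large in terms of $D$ and $k$, let $H\ge0$, and let $z\in\X$. Suppose that $y_1,\dots,y_n\in\X$ satisfy, for every $j$,
\[
\|y_j-z\|\ge p^{-H}\qquad\text{and}\qquad\sigma(y_j\mid y_1,\dots,y_{j-1})\ge\frac{\|y_j-z\|^2}{\log p}.
\]
Then $n\le p^{1/3}+C_0H$, where $C_0=27dD/\alpha$.
\end{lemma}
\begin{proof}
Put $\rho=p^{-H}$ and $R=p^{-1/(8D)}$. The hypotheses pass to subsequences, so we count the points outside and inside the ball of radius $R$ about $z$ separately.

\emph{Outside.} If $y_i,y_j$ are outside and $i<j$, then $R^2/\log p\le\sigma(y_j\mid y_i)\le B\|y_j-y_i\|$ by \eqref{eq:taylor}. The cube holds only $\mathcal O((R^{-2}\log p)^D)=\mathcal O(p^{1/4}\log^Dp)$ points with this separation. For large $p$ this is at most $p^{1/3}$.

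\emph{Inside.} Suppose now that all $n\ge1$ points are inside, so that $\rho\le R\le R^\alpha$. Put
\[
u_j=\frac{\phi(y_j)}{\|y_j-z\|^2}.
\]
The volume of the parallelepiped spanned by $u_1,\dots,u_n$ is the product of the distances from each vector to the span of its predecessors. By hypothesis it is at least $(\log p)^{-n}$.

Let $T$ be the linear map that multiplies $V_z$ by $\rho^3$ and fixes $V_z^\perp$. By \eqref{eq:taylor},
\[
\|Tu_j\|\le\rho^3\cdot B\rho^{-2}+BR^\alpha\le2BR^\alpha .
\]
The restriction of $T$ to $E=\spn\{u_1,\dots,u_n\}$ has all its singular values in $[\rho^3,1]$. At most $d$ of them differ from $1$, because $E\cap V_z^\perp$ has codimension at most $d$ in $E$. So $T$ multiplies our volume by at least $\rho^{3d}$, and Hadamard's inequality gives
\[
\rho^{3d}(\log p)^{-n}\le\vol(Tu_1,\dots,Tu_n)\le(2BR^\alpha)^n .
\]
For large $p$ we have $2BR^\alpha\log p\le p^{-\alpha/(9D)}$. Thus $p^{-3dH}\le p^{-\alpha n/(9D)}$, which says that $n\le C_0H$.
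\end{proof}

\subsubsection{Bounding the simple regret}\label{sec:regret}
\begin{theorem}[Regret Bound]\label{thm:main}
Let Assumption~\ref{as:gp} hold and let $\eta\in(0,1)$. There are constants $C$ and $p_0$, depending only on $\eta$, $D$ and $k$, such that for every $a\ge2$ and every $N$ the following holds with probability at least $1-\eta$. For all $p$ with $\max\{p_0,m^2\}\le p\le N$, the optimal centre of depth
\[
\ell(p)=\lceil\sqrt p/C\rceil+2
\]
is among $x_1,\dots,x_p$, and $r_p\le L\sqrt D\,a^{-\ell(p)}$. If $f$ satisfies \eqref{eq:L1}, then also $r_p\le L_1D\,a^{-2\ell(p)}$.
\end{theorem}
\begin{proof}
We work on the events of Property~\ref{prop:reg} and Lemma~\ref{lem:conf}, and take $p\ge m^2$ large in terms of $\eta$, $D$ and $k$. Let $H$ be the depth of the optimal leaf after $p$ evaluations, and put $C=4\big((2K+1)^D+C_0\big)$. It suffices to prove
\begin{equation}\label{eq:goal}
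H>\sqrt p/C+3.
\end{equation}
Indeed, then $\ell(p)<H$, so $c^*_{\ell(p)}$ has been evaluated. Both regret bounds follow from $\|c^*_{\ell(p)}-x^*\|\le\sqrt D\,a^{-\ell(p)}$. If $H>\sqrt{p/2}$, then \eqref{eq:goal} holds for large $p$. So assume $H\le\sqrt{p/2}$.

A sweep evaluates at most one node per depth, so it contains at most $\sqrt p+2$ of the evaluations with $p/2<t\le p$. Discard the first and last sweeps that meet this interval. There remain at least $p/(2\sqrt p+4)-2\ge\sqrt p/3$ completed sweeps inside it. Each starts at a time $t_0>p/2\ge m$, with the optimal leaf at some depth $h\le H\le\sqrt{t_0}$. By Lemma~\ref{lem:witness}, we can pick from each a witness $t$ for its depth $h$. These witnesses are of two kinds.
\begin{itemize}
\item \emph{Those with $\|x_t-x^*\|\le Ka^{-h_t}$.} The grid of each depth contains at most $(2K+1)^D$ such centres, and $h_t\le H$. So there are at most $(2K+1)^D(H+1)$ of them.
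\item \emph{The others.} These satisfy $\|x_t-x^*\|>Ka^{-h}\ge p^{-H}$. The witness inequality and Lemma~\ref{lem:gap} give
\[
\sigma_t(x_t)\ge\frac{\|x_t-x^*\|^2}{6L\beta_p^{1/2}}\ge\frac{\|x_t-x^*\|^2}{\log p}.
\]
Conditioning only on the earlier witnesses of this kind cannot decrease the left side. By Lemma~\ref{lem:count} with $z=x^*$, there are at most $p^{1/3}+C_0H$ of them.
\end{itemize}
Adding the two counts, we obtain
\[
\frac{\sqrt p}{3}\le\frac C4(H+1)+p^{1/3},
\]
which implies \eqref{eq:goal} for large $p$.
\end{proof}

\begin{corollary}\label{cor:main}
Let $a=\lfloor(\sqrt N/2)^{1/D}\rfloor$. For every sufficiently large $N$, with probability at least $1-\eta$,
\[
r_N\le N^{-\sqrt N/(3CD)}.
\]
In particular, \eqref{eq:rate} holds with $4C$ in place of $C$.
\end{corollary}
\begin{proof}
We have $m^2\le N/4$, so Theorem~\ref{thm:main} applies with $p=N$. For large $N$, we also have $a\ge N^{1/(3D)}$ and $L\sqrt D\,a^{-2}\le1$.
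\end{proof}

\paragraph{Remark 1.}
Theorem~\ref{thm:main} contains Theorem~2 of \citet{TranThe21}. Their setting includes \eqref{eq:L1} and $\nu>4+D/2$. They put $\delta(h)=L_1Da^{-2\lfloor h\rfloor}$ and $h(p)=\lceil(\sqrt p-m-1)/C\rceil+2$. Their assertion is that, for suitable constants $C,C_1$ and large $N$, with probability at least $1-\eta$,
\begin{equation}\label{eq:source}
r_p\le\delta\big(\min\{h(p),\sqrt p+1\}\big)+4C_1\beta_p^{1/2}\,\delta\big(\min\{h(p)-1,\sqrt p\}\big)^{\nu/2-D/4}
\qquad(m^2<p\le N).
\end{equation}
Since $h(p)\le\ell(p)$, our theorem bounds $r_p$ by the first term alone when $p\ge p_0$. The remaining range $m^2<p<p_0$ is empty for large $N$ if $a$ tends to infinity with $N$. In any case, on that range $r_p\le L_1D$, while the second term is at least $4C_1(L_1Dp_0^{-\sqrt{p_0}})^{\nu/2-D/4}$. So \eqref{eq:source} holds there too, with a constant $C_1$ independent of $a$, $p$ and $N$.

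\paragraph{Remark 2.}
The constant in the exponent of Corollary~\ref{cor:main} cannot be removed, because BOO evaluates no node deeper than $\lceil\sqrt N\rceil$. The following statement is proved in Section~\ref{sec:lower} of the Supplementary Material. It also shows that $\sqrt N\log N$ is the right order of $\log(1/r_N)$.

\begin{proposition}\label{prop:lower}
Let Assumption~\ref{as:gp} hold. For each large $N$, run BOO on $f$ with budget $N$ and $a=\lfloor(\sqrt N/2)^{1/D}\rfloor$. Almost surely there is $\kappa>0$ such that $r_N\ge\kappa N^{-4}(4/N)^{(\sqrt N+1)/D}$ for all large $N$. In particular, $N^{\sqrt N}r_N\to\infty$ almost surely, in every dimension.
\end{proposition}

\section{Conclusion}
The regret bound for BOO follows from counting witnesses in two ways. The first $p$ evaluations contain at least $\sqrt p/3$ of them, while only $\mathcal O(H+p^{1/3})$ can occur as long as the optimal leaf has depth at most $H$. Apart from the regularity of the sample path, the kernel enters only through the elementary estimates \eqref{eq:taylor}. We have not optimised the constants, and $C$ grows at least exponentially with $D$. Finding the best constant in the exponent remains open.

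\appendix
\bigskip
\begin{center}{\Large\bf Supplementary Material}\end{center}

Section~\ref{sec:reg} proves the standard sample path property used above. Sections~\ref{sec:lower} and~\ref{sec:false} justify our comments on the original paper and play no part in the upper bound.

\section{Proof of Property~\ref{prop:reg}}\label{sec:reg}
We perturb $f$ by a linear function, a familiar device in optimisation \citep{Bolte11,Drusvyatskiy11}. \citet{Ota26} applies Alexandrov's theorem to Gaussian maxima in a closely related way. We use three known facts.
\begin{enumerate}
\item[(a)] A Mat\'ern process with $\nu>2$ has a version with $C^2$ sample paths on $\R^D$ \citep{DaCosta23}. We work with this version.
\item[(b)] Shifting a centred GP by an element of its reproducing kernel Hilbert space preserves the null sets of its law (the Cameron--Martin theorem; \citealp[Theorem~2.4.5]{Bogachev98}). For the Mat\'ern kernel this space is the Sobolev space of order $\nu+D/2$ \citep{Kanagawa18}, so on $\X$ it contains all linear functions.
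\item[(c)] A finite convex function on $\R^D$ has a second-order Taylor expansion at almost every point (Alexandrov's theorem; \citealp[Section~6.4]{Evans92}).
\end{enumerate}
For $g\in C(\X)$ and $v\in\R^D$, write $g_v(x)=g(x)+v\cdot x$.

\begin{lemma}\label{lem:tilt}
Let $S\subset C(\X)$ be a Borel set. Suppose that for every $g\in C^2(\X)$ we have $g_v\in S$ for almost every $v$. Then $f\in S$ almost surely.
\end{lemma}
\begin{proof}
By (a) and Fubini's theorem, there is a $v$ with $\mathbb P(f_v\in S)=1$. Now apply (b).
\end{proof}

\begin{proof}[Proof of Property~\ref{prop:reg}]
Let $S$ be the set of $g\in C(\X)$ for which there are $z\in\X$ and $\theta>0$ with $g(z)-g(x)\ge\theta\|x-z\|^2$ on $\X$. Since $\X$ is compact, $S$ is a countable union of closed sets.

Fix $g$. The function $F(v)=\max_\X g_v$ is convex and Lipschitz. Let $v$ be a point given by (c), and let $z$ maximise $g_v$. Then $z$ is a subgradient of $F$ at $v$, so $z=\nabla F(v)$. Hence there is $A>0$ such that, for all $u\in\R^D$ and $x\in\X$,
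\[
g_v(x)+u\cdot x\le F(v+u)\le g_v(z)+u\cdot z+A\|u\|^2 .
\]
The second inequality follows from the expansion for small $u$, and from the Lipschitz bound for the remaining $u$. Taking $u=(x-z)/(2A)$ gives $g_v(z)-g_v(x)\ge\|x-z\|^2/(4A)$, so $g_v\in S$.

By Lemma~\ref{lem:tilt} and (a), almost surely \eqref{eq:reg} holds for some finite $L$. These events increase with $L$, so a sufficiently large fixed $L$ gives probability at least $1-\eta/2$.
\end{proof}

\section{Proof of Proposition~\ref{prop:lower}}\label{sec:lower}
Put $q_N=2a^{\lceil\sqrt N\rceil}$. In the run with budget $N$, every coordinate of every $x_t$ lies in $G_N=\{1/q_N,2/q_N,\dots,(q_N-1)/q_N\}$. Let $Z$ be the set of points of $(0,1)^D$ whose first coordinate is within $N^{-2}/q_N$ of $G_N$ for infinitely many $N$. The $N$-th condition defines a set of measure at most $2N^{-2}$, so $Z$ is a Borel null set by the Borel--Cantelli lemma.

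If $g\in C^2(\X)$ and $g_v$ has a maximiser in $Z$, then $v\in-\nabla g(Z)$. This set is null because $\nabla g$ is Lipschitz. On the set $S$ from the proof of Property~\ref{prop:reg}, the maximiser is unique and depends continuously on the function. So the members of $S$ whose maximiser lies outside $Z$ form a Borel set, and Lemma~\ref{lem:tilt} shows that $f$ belongs to it almost surely.

If $x^*$ is interior and outside $Z$, then $\min_t\|x_t-x^*\|\ge N^{-2}/q_N$ for all large $N$. The same holds if $x^*$ is on the boundary, since one of its coordinates is then $0$ or $1$. Using $f\in S$ and $a^2\le(N/4)^{1/D}$, we obtain
\[
r_N\ge\theta N^{-4}q_N^{-2}\ge\frac\theta4\,N^{-4}(4/N)^{(\sqrt N+1)/D}.
\]
It follows that $N^{\sqrt N}r_N\ge\theta N^{-5}4^{\sqrt N}\to\infty$. \qed

\medskip
The conclusion is unchanged if a fixed finite set of interior initial points is counted in the regret: add these points to $Z$.

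\section{The variance inequality in the original proof}\label{sec:false}
In Section~3 of their supplement, \citet{TranThe21} deduce their Lemma~4 from the inequality
\[
\sigma(x\mid Y)\le C'\min_{y\in Y}\|x-y\|^{\nu-D/2}\qquad(x\in\X),
\]
asserted for finite sets $Y$ of small fill distance. When $\nu-D/2>1$, it fails for every nonempty finite $Y$. Take $y\in Y$ and a unit vector $e$ pointing from $y$ into $\X$. Since $\phi(y)\in\spn\phi(Y)$, as $s\downarrow0$ we have
\[
\frac{\sigma(y+se\mid Y)}{s}
=\dist\Big(\frac{\phi(y+se)-\phi(y)}{s},\,\spn\phi(Y)\Big)
\longrightarrow\dist\big(\ii(\omega\cdot e)\,\phi(y),\,\spn\phi(Y)\big).
\]
The span is finite-dimensional and consists of bounded functions of $\omega$, whereas $\ii(\omega\cdot e)\phi(y)$ is not $\Lambda$-essentially bounded. So the limit is positive, and the posterior standard deviation vanishes only to first order at an observed point.

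\end{document}
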